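\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{seung}{Seung's Theorem}
\newtheorem*{response}{Response Matrix Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Convergence of gradient descent-ascent under pointwise relative convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent-ascent moves variables $x$ down, and variables $y$ up, the gradient of a payoff $S$. Seung proved that bounded trajectories converge when one constant lies above the eigenvalues of $S_{yy}$ and below those of $S_{xx}$ throughout space. This forces $S$ to be convex in $x$ or concave in $y$, and he asked whether a general theorem is possible without either property. We prove, in all dimensions, that the separating number may vary from point to point. The resulting condition is the weakest possible, up to time reversal, among pointwise conditions on the two diagonal blocks of the Hessian. Seung's theorem on boundedness is also extended, which gives global convergence for payoffs that are neither convex nor concave. In place of a Lyapunov function, the proof uses a planar resistor network to span a closed curve by a surface.
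\end{abstract}

Let $S(x,y)$ be a $C^2$ payoff function on $\R^m\times\R^n$, where $m,n\ge1$, and write $z=(x,y)$. Gradient descent-ascent is the flow
\begin{equation}\label{eq:gda}
\dot x=-S_x,\qquad \dot y=S_y .
\end{equation}
Its steady states are the critical points of $S$. A bounded trajectory need not approach them, as the circular orbits of $S=xy$ show.

Seung \cite{seung} ruled out such behavior by assuming that
\begin{equation}\label{eq:global}
\sup_z\lambda_{max}(S_{yy}(z))<\inf_z\lambda_{min}(S_{xx}(z)).
\end{equation}
In a footnote he distinguished this hypothesis from the weaker condition
\begin{equation}\label{eq:local}
\lambda_{max}(S_{yy}(z))<\lambda_{min}(S_{xx}(z))\quad\text{for every }z,
\end{equation}
which his argument does not cover. He closed by asking for general convergence results when $S$ is neither strictly convex in $x$ nor strictly concave in $y$.

We show that \eqref{eq:local} suffices. Since it allows both Hessian blocks to change sign, this also answers his question.

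\section{Earlier work}

\subsection{Game theory}
Kose \cite{kose} and Uzawa \cite{uzawa} treated convex-concave payoffs. Seung's theorem gives up one of the two properties and allows many steady states. For general payoffs, stability near a given steady state has been studied through the spectrum of the Jacobian \cite{chasnov,fiez,li}.

\subsection{Optimization}
Later global results typically assume strong concavity, a Polyak-{\L}ojasiewicz inequality or an error bound for one player, and let that player move sufficiently fast \cite{lin,doan,lee}. Like \eqref{eq:global}, they compare worst-case constants. Mourrat \cite{mourrat} showed that at equal speeds even a two-sided Polyak-{\L}ojasiewicz inequality permits periodic orbits.

\subsection{Differential equations}
When $m=n=1$, condition \eqref{eq:local} says that the flow has negative divergence. This is Bendixson's criterion, and convergence in that case is known \cite{mccluskey}. Smith's criterion for higher dimensions \cite{smith,muldowney} requires the two largest eigenvalues of the symmetrized Jacobian to have negative sum. For \eqref{eq:gda} that matrix is $\mathrm{diag}(-S_{xx},S_{yy})$. Smith's criterion therefore requires \eqref{eq:local}, and also restricts each pair of eigenvalues within a block. We remove these further restrictions.

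\section{Informal summary of results}
Theorem \ref{thm:conv} has one structural assumption:
\begin{quote}
1. At each point, $S$ is less convex in $y$ than in $x$.
\end{quote}
Curvatures at different points are never compared, and the coupling $S_{xy}$ is arbitrary. The conclusion is that $|\nabla S|^2$ is integrable along every bounded trajectory. Such a trajectory converges if the steady states are isolated or $S$ is analytic. Corollary \ref{cor:sharp} shows that the assumption is sharp.

The theorem follows from an inequality, Theorem \ref{thm:loop}, saying that a closed curve cannot nearly solve \eqref{eq:gda} unless it is nearly at rest.

Theorem \ref{thm:bounded} shows that all trajectories are bounded when $\max_yS$ is radially unbounded and one of the following holds:
\begin{quote}
2. Outside a compact set, a negative constant separates the two spectra.
\end{quote}
\begin{quote}
3. Assumption 1 holds with a fixed margin, the Hessian is bounded, $S$ is strongly concave in $y$, and $\nabla S$ stays away from zero at infinity.
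\end{quote}

\section{Resistor networks}
This section is motivation only. Write
\[
\bar w=(w_x,-w_y),\qquad Q(w)=w\cdot\bar w=|w_x|^2-|w_y|^2,\qquad F=(S_x,-S_y),
\]
so that the dynamics is $\dot z=-F(z)$. Consider a parallelogram with sides $\bar w$ and $cw$, where $c>0$. The alternating sum of $S$ over its corners is $c$ times an average of
\begin{equation}\label{eq:form}
\bar w^T\nabla^2S\,w=w\cdot DF\,w=w_x^TS_{xx}w_x-w_y^TS_{yy}w_y .
\end{equation}
The coupling has dropped out. If $w\ne0$ and $Q(w)=0$, the right side is positive under \eqref{eq:local}. Call such a parallelogram \emph{balanced}.

When a surface is tiled by balanced parallelograms, interior corners cancel and an inequality along the boundary remains. In the plane this amounts to Bendixson's argument. In higher dimensions the difficulty is to find the surface.

Brooks, Smith, Stone and Tutte \cite{bsst} showed that a planar resistor network produces a tiling by rectangles, whose sides are the voltages and currents of the resistors. We use voltages with values in $\R^{m+n}$, and choose the conductances by a degree argument so that the tiles are nearly balanced. A collar of moving polygons joins the tiling to the given curve. Tiles in the collar need not be balanced. Their contribution is cancelled by a discrete identity of Rellich-Pohozaev type.

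\section{Pointwise eigenvalues}
The \emph{gap} of $S$ at $z$ is $\lambda_{min}(S_{xx}(z))-\lambda_{max}(S_{yy}(z))$. Let $r(z)$ be the average of these two eigenvalues, a continuous function of $z$. Call $S$ \emph{regular}, with constants $M,\delta>0$, if $\|\nabla^2S\|\le M$ and the gap is at least $2\delta$ everywhere. By \eqref{eq:form}, a regular payoff satisfies
\begin{equation}\label{eq:key}
w\cdot DF(z)\,w\ge r(z)Q(w)+\delta|w|^2,\qquad |r(z)|\le M .
\end{equation}
As in \cite{seung}, the two sides of \eqref{eq:global} are denoted by $\lambda_{sup}(S_{yy})$ and $\lambda_{inf}(S_{xx})$.

\section{Convergence of bounded trajectories}
\begin{theorem}\label{thm:conv}
Suppose that \eqref{eq:local} holds, and let $z(t)$, $t\ge0$, be a bounded trajectory of \eqref{eq:gda}. Then
\[
\int_0^\infty|\nabla S(z(t))|^2\,dt<\infty,
\]
the payoff $S(z(t))$ converges, and every limit point of $z(t)$ is a steady state. If the steady states are isolated, or if $S$ is real analytic, then $z(t)$ converges to a steady state.
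\end{theorem}

The main work lies in the following inequality, proved in Section \ref{sec:loop}. For periodic functions, $\|\cdot\|$ is the $L^2$ norm over one period.

\begin{theorem}\label{thm:loop}
Let $S$ be regular with constants $M,\delta$. Let $z(t)$ be any periodic $C^2$ curve, and define its residual by $\psi=\dot z+F(z)$. Then
\[
\|\dot z\|\le\frac{33}{\delta}\bigl(M\|\psi\|+\|\dot\psi\|\bigr).
\]
\end{theorem}

The constant is independent of the period and of the dimensions.

\begin{proof}[Proof of Theorem \ref{thm:conv}]
We first make $S$ regular without changing it near the trajectory. Suppose $|x(t)|,|y(t)|<\ell$. Take a smooth convex $\varphi$ that vanishes on $[0,\ell]$ and has $\varphi''=1$ on $[\ell+1,\infty)$. The Hessian of $\varphi(|x|)$ is bounded and positive semidefinite, and for $|x|\ge\ell+1$ it is at least $cI$ with $c>0$. Let $\chi$ be smooth, compactly supported, and equal to $1$ near the set $|x|,|y|\le\ell+1$. Replace $S$ by
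\[
\chi S+\kappa\bigl(\varphi(|x|)-\varphi(|y|)\bigr).
\]
On that compact set the gap has not decreased. Elsewhere it is at least $\kappa c-2\sup\|\nabla^2(\chi S)\|$. The new payoff is therefore regular for large $\kappa$.

Fix a smooth function $\omega$ equal to $0$ near $0$ and to $1$ on $[1,\infty)$. For $T>1$, the curve
\[
\omega(t)z(t)+(1-\omega(t))z(t+T),\qquad 0\le t\le T,
\]
extends to a $C^2$ curve of period $T$. Its residual vanishes on $[1,T]$. On $[0,1]$ the residual and its derivative are controlled by $z,\dot z,\ddot z$ on $[0,1]\cup[T,T+1]$. Theorem \ref{thm:loop} and Gronwall's inequality give
\begin{equation}\label{eq:action}
\int_0^T|\dot z|^2dt\le C,
\end{equation}
where $C$ depends only on $M$, $\delta$ and upper bounds for $|F(0)|$, $|z(0)|$, $|z(T)|$.

Since $|\dot z|=|\nabla S|$, this proves integrability. As $\ddot z$ is bounded, $\dot z\to0$, so all limit points are steady states. The payoff converges because $|\dot S|\le|\dot z|^2$. The set of limit points is connected, which settles the case of isolated steady states.

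For analytic $S$ we use {\L}ojasiewicz's length argument (see \cite{absil}, and \cite{chen} for its use in minimax problems). Assume the trajectory is not constant, let $z^*$ be a limit point, and put
\[
L=\tfrac12|\nabla S|^2-r(z^*)\bigl(S-S(z^*)\bigr).
\]
We already know that $L(z(t))\to0$. On a small ball about $z^*$, the constant $r(z^*)$ separates the two spectra by a margin, so $\dot L\le-c|\dot z|^2$ by \eqref{eq:energy} below. The {\L}ojasiewicz inequality gives $|L|^\theta\le C|\nabla L|\le C'|\dot z|$ there, for some $\theta\in(0,1)$. Thus $\mathrm{sgn}(L)|L|^{1-\theta}$ decreases at rate at least $c'|\dot z|$ inside the ball. It follows that arcs lying in the ball after time $t$ have length tending uniformly to zero as $t\to\infty$. A late passage close to $z^*$ therefore traps the trajectory, and $z(t)\to z^*$.
\end{proof}

\section{The uniform case}
For comparison we restate Theorems 1 and 2 of \cite{seung}. Put $U(x)=\sup_yS(x,y)$ and $V(y)=\inf_xS(x,y)$. A real-valued function is \emph{radially unbounded} if it tends to $+\infty$ at infinity.

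\begin{seung}
Assume \eqref{eq:global}. If the steady states are isolated, every bounded trajectory converges to one of them. All trajectories are bounded if $\lambda_{sup}(S_{yy})<0$ and $U$ is radially unbounded, or if $\lambda_{inf}(S_{xx})>0$ and $-V$ is radially unbounded.
\end{seung}

His proof uses the energy $L=\frac12|\nabla S|^2-r_0S$, with $r_0$ constant, for which
\begin{equation}\label{eq:energy}
\dot L=-\dot x^T(S_{xx}-r_0I)\dot x+\dot y^T(S_{yy}-r_0I)\dot y .
\end{equation}
Replacing $r_0$ by a function $r(z)$ would add a term $-\dot rS$ of uncontrolled sign. Theorem \ref{thm:conv} avoids this obstacle, and it goes as far as any pointwise hypothesis on the two blocks can.

\begin{corollary}\label{cor:sharp}
Let $\mathcal C$ be any set of pairs $(A,C)$ of symmetric matrices of sizes $m$ and $n$. The following are equivalent.
\begin{enumerate}
\item Whenever $(S_{xx}(z),S_{yy}(z))\in\mathcal C$ for all $z$, every limit point of every bounded trajectory is a steady state.
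\item For each $(A,C)\in\mathcal C$, the intervals $[\lambda_{min}(A),\lambda_{max}(A)]$ and $[\lambda_{min}(C),\lambda_{max}(C)]$ are disjoint.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume the second statement. By continuity the two intervals are in the same order at every point, so either $S$ or $-S$ satisfies \eqref{eq:local}. In the first case apply Theorem \ref{thm:conv}. In the second, reversed segments of the trajectory solve \eqref{eq:gda} for $-S$, so \eqref{eq:action} still holds and $\dot z\to0$. The converse is the first example of Section \ref{sec:examples}.
\end{proof}

\section{Boundedness of trajectories}
\begin{theorem}\label{thm:bounded}
Suppose that $U$ is radially unbounded. Every trajectory of \eqref{eq:gda} is bounded for $t\ge0$ if either
\begin{enumerate}
\item there is a constant $r_0<0$ with $\lambda_{max}(S_{yy})\le r_0\le\lambda_{min}(S_{xx})$ outside a compact set, or
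\item $S$ is regular, $\lambda_{sup}(S_{yy})<0$, and $\liminf_{|z|\to\infty}|\nabla S(z)|>0$.
\end{enumerate}
\end{theorem}
Exchanging the players and replacing $S$ by $-S$ gives the corresponding statement for $-V$. The first case contains Seung's boundedness theorem and is a small modification of his argument. The second needs no separating constant, even at infinity, and rests on Theorem \ref{thm:loop}. Whenever \eqref{eq:local} holds along with either case, Theorem \ref{thm:conv} applies to every initial condition.

\section{Two examples}\label{sec:examples}
Suppose the intervals in Corollary \ref{cor:sharp} meet for some pair $(A,C)$. For unit vectors $u,v$, let
\[
S=\tfrac12x^TAx+b\,(u\cdot x)(v\cdot y)+\tfrac12y^TCy .
\]
If $A$ and $C$ share an eigenvalue $\lambda$, take corresponding eigenvectors and $b>|\lambda|$. The plane they span is filled with periodic orbits. Otherwise $v^TCv-u^TAu$ takes both signs along some path of pairs $(u,v)$. For large $b$, perturbation of a simple eigenvalue shows that the linear system \eqref{eq:gda} has an eigenvalue
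\[
\mathrm{i}b+\tfrac12(v^TCv-u^TAu)+O(1/b),
\]
continuous along the path and with uniform error. Somewhere its real part vanishes, which again gives a nonconstant periodic orbit.

For a nonlinear example take $m=n$ and
\[
S=\tfrac12(|x|^2-|y|^2)+x^TWy+\tfrac12\Phi(|z|^2),\qquad s|\Phi''(s)|\le\tfrac12 ,
\]
with $\Phi$ smooth. Then
\[
S_{xx}=(\Phi'+1)I+2\Phi''xx^T,\qquad S_{yy}=(\Phi'-1)I+2\Phi''yy^T,
\]
so the gap is at least $1$. Because $\int ds/s$ diverges, $\Phi'$ can decrease from any $k>1$ near $s=0$ to the constant value $-k$ for large $s$. This payoff is neither convex in $x$ nor concave in $y$, and for $m\ge2$ it also violates Smith's criterion. If $WW^T\succ(k^2-1)I$, then $U$ is radially unbounded and the origin is the only steady state. By Theorem \ref{thm:conv} and the first case of Theorem \ref{thm:bounded}, it attracts every trajectory.

If instead $\Phi'$ oscillates forever between $-3$ and $-6$, no constant separates the spectra at infinity. When $W$ is a large multiple of $I$, the second case of Theorem \ref{thm:bounded} applies.

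\section{Proving the closed curve inequality}\label{sec:loop}
By rescaling $S$ and time we may assume $M=1$, so that $|r|\le1$ and $\delta\le1$.

A \emph{polygon} is a sequence of points $z_i=(x_i,y_i)\in\R^{m+n}$ indexed modulo $2N$, where $N\ge3$. Put
\[
d_i=z_{i+1}-z_i,\qquad \epsilon_i=(-1)^i,\qquad \cA=-\sum_i\epsilon_iS(z_i).
\]

A \emph{circular planar network} is a finite graph drawn in a disc, with conductances $c_e>0$ on its edges. It meets the boundary circle in $N$ vertices, called nodes, which are numbered counterclockwise modulo $N$. Potentials $u_k$ at the nodes extend harmonically to the other vertices. The currents entering at the nodes are then $\Lambda u$, where the \emph{response matrix} $\Lambda$ is symmetric and positive semidefinite, with zero row sums. For distinct nodes $k_1,\dots,k_j,l_j,\dots,l_1$ in circular order, the number $(-1)^j\det(\Lambda_{k_al_b})_{a,b\le j}$ is called a \emph{circular minor}. We use the following result of Colin de Verdi\`ere, Gitler and Vertigan \cite{cdv,cgv} and of Curtis, Ingerman and Morrow \cite{cim}; see also \cite{kenyon}.

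\begin{response}
The circular minors of every circular planar network are nonnegative. For each $N$ there is a connected circular planar graph $\Gamma$, with edge set $E$, for which $c\mapsto\Lambda$ is a homeomorphism from $(0,\infty)^E$ onto the set of symmetric matrices with zero row sums whose circular minors are all positive.
\end{response}

Fix this graph. We take potentials $u_k\in\R^{m+n}$, with $\Lambda$ acting on each coordinate. Let $w_e$ be the potential difference across the edge $e$, in either orientation. The network determines a polygon by
\begin{equation}\label{eq:polygon}
z_0=\bar u_0,\qquad d_{2k}=(\Lambda u)_k,\qquad d_{2k+1}=\bar u_{k+1}-\bar u_k .
\end{equation}
The first lemma tiles this polygon.

\begin{lemma}\label{lem:tile}
For the polygon \eqref{eq:polygon} there are points $\zeta_e$ such that, for every $C^2$ payoff,
\[
\cA=\sum_ec_e\int_0^1\!\!\int_0^1w_e\cdot DF(\zeta_e+\theta\bar w_e+\theta'c_ew_e)\,w_e\,d\theta\,d\theta' .
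\]
\end{lemma}
\begin{proof}
The graph cuts the disc into faces. Let $f_k$ be the face touching the arc from node $k$ to node $k+1$. Define $p$ on faces by $p(f_{-1})=0$ and
\[
p(f')-p(f)=c_e\bigl(u(v)-u(v')\bigr)
\]
whenever a clockwise turn about the vertex $v$ crosses $e=vv'$ from $f$ to $f'$. Both ends of $e$ give the same rule, and the increments about an interior vertex sum to zero by harmonicity. So $p$ is well defined. Turning about node $k$ gives $p(f_k)-p(f_{k-1})=(\Lambda u)_k$. Hence $z_{2k}=\bar u_k+p(f_{k-1})$ and $z_{2k+1}=\bar u_k+p(f_k)$.

Now sum $S(\bar u(v)+p(f'))-S(\bar u(v)+p(f))$ over all such crossings at all vertices. The sum telescopes to zero at an interior vertex, and to $S(z_{2k+1})-S(z_{2k})$ at node $k$. So the total is $\cA$. On the other hand, the two crossings of an edge $e$ together give the mixed difference of $S$ at $\zeta_e=\bar u(v')+p(f)$ with increments $\bar w_e$ and $c_ew_e$, where $w_e=u(v)-u(v')$. Apply \eqref{eq:form}.
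\end{proof}

Next comes the collar. Given positive $C^1$ weights $a_i(s)$ on $[0,1]$, let a polygon move by the linear equations
\begin{equation}\label{eq:collar}
z_i'=\epsilon_i(a_i\bar d_i-a_{i-1}\bar d_{i-1}),
\end{equation}
where a prime denotes $d/ds$. Its sides then obey
\begin{equation}\label{eq:sides}
d_i'=-\epsilon_i(a_{i+1}\bar d_{i+1}-a_{i-1}\bar d_{i-1}).
\end{equation}
Define
\[
\cP=\frac12\sum_i\epsilon_ia_iQ(d_i),\qquad
\cD=\int_0^1\sum_ia_i|d_i|^2ds,\qquad
r_i=\int_0^1r(z_i+\theta d_i)\,d\theta .
\]

\begin{lemma}\label{lem:collar}
For every $C^2$ payoff, solutions of \eqref{eq:collar} satisfy
\[
\cA'=\sum_ia_i\,d_i\cdot\bigl(F(z_{i+1})-F(z_i)\bigr),\qquad
\cP'=\frac12\sum_i\epsilon_ia_i'\,Q(d_i).
\]
\end{lemma}
\begin{proof}
We have $\cA'=-\sum F(z_i)\cdot(a_id_i-a_{i-1}d_{i-1})$, and summation by parts gives the first formula. For the second, \eqref{eq:sides} gives
\[
\sum_i\epsilon_ia_i\bar d_i\cdot d_i'=-\sum_ia_id_i\cdot(a_{i+1}d_{i+1}-a_{i-1}d_{i-1})=0. \qedhere
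\]
\end{proof}

The choice $a_i'=-2\epsilon_ir_ia_i$ therefore makes $\cP'$ cancel the indefinite term that \eqref{eq:key} contributes to $\cA'$. It remains to start the collar at a polygon where $\cA$ and $\cP$ are both almost nonnegative. For this we use a logarithmic barrier, as in interior point methods.

Let $\mathcal E$ be the affine space of symmetric $N\times N$ matrices with row sums $1$. Let $\Omega\subset\mathcal E$ consist of the matrices $R=(I+\Lambda)^{-1}$, where $\Lambda$ is a response matrix of $\Gamma$. A function of $R$ may also be regarded as a function of $\Lambda$ or of $c$. Write $\one_k$ for the $k$th coordinate vector of $\R^N$.

\begin{lemma}\label{lem:barrier}
The set $\Omega$ is bounded, contractible and open in $\mathcal E$. There are a number $\nu$ and a polynomial $B$ on $\mathcal E$, positive on $\Omega$ and zero on $\partial\Omega$, with the following properties throughout $\Omega$.
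\begin{enumerate}
\item $|c_e\,\partial\log B/\partial c_e|\le\nu$ for every edge $e$.
\item The derivative of $\log B$ is at least $-2\nu$ in each of the directions
\begin{equation}\label{eq:directions}
\dot\Lambda=(\one_k-\one_{k+1})(\one_k-\one_{k+1})^T,\qquad
\dot\Lambda=-\Lambda\one_k\one_k^T\Lambda .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Boundedness follows from $0\prec R\preceq I$, and contractibility from the Response Matrix Theorem. Let $b_1,\dots,b_\nu$ be $\det R$ and the products of $\det R$ with the circular minors of $R^{-1}-I$. These minors contain no diagonal entries, so they are minors of $R^{-1}$ up to sign. By Jacobi's identity, each $b_j$ is a minor of $R$ up to sign. It is thus a polynomial, and is affine along any line whose direction has rank one. The Response Matrix Theorem identifies $\Omega$ with the subset of $\mathcal E$ where all $b_j$ are positive. Take $B=\prod b_j$.

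We consider three ways of altering the network. In each, the Sherman-Morrison formula gives
\[
R_t=R+\frac{t}{1+\kappa t}\dot R,\qquad \operatorname{rank}\dot R\le1,\quad \kappa\ge0 .
\]

First replace $c_e$ by $c_e+t$. Let $G$ be the weighted Laplacian of $\Gamma$, with $1$ added to the diagonal at each node. Then $R$ is the block of $G^{-1}$ indexed by the nodes. The change in $G$ has rank one and keeps it positive definite for $t>-c_e$, so $\kappa\le1/c_e$. Hence $t/(1+\kappa t)$ takes every value in $(-c_e,c_e)$. The affine function $\sigma\mapsto b_j(R+\sigma\dot R)$ is positive on this interval, so its slope is at most $b_j(R)/c_e$ in absolute value. This proves the first property.

Next add an edge of conductance $t\ge0$ between nodes $k$ and $k+1$. This gives the first direction in \eqref{eq:directions}, with
\[
\kappa=(\one_k-\one_{k+1})^TR(\one_k-\one_{k+1})\le2 .
\]
Finally attach a resistance $t\ge0$ in series at node $k$. The response becomes
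\[
\Lambda-\frac{t}{1+t\Lambda_{kk}}\Lambda\one_k\one_k^T\Lambda .
\]
This gives the second direction, with $\kappa=(\Lambda-\Lambda R\Lambda)_{kk}=1-R_{kk}\le1$. Both new networks are circular planar, so $b_j(R+\sigma\dot R)\ge0$ for $0\le\sigma<1/2$. The slope is therefore at least $-2b_j(R)$, which proves the second property.
\end{proof}

The network and the collar can now be chosen together.

\begin{lemma}\label{lem:exist}
Let $h>0$. Prescribe $x_i(1)$ for odd $i$ and $y_i(1)$ for even $i$, arbitrarily. There are positive weights and a solution of \eqref{eq:collar} taking these values, such that $a_i(1)=1/(2h)$, $|a_i'|\le2a_i$, and
\begin{equation}\label{eq:lower}
\cA(1)+\cP(1)\ge\delta\cD-h .
\end{equation}
\end{lemma}
\begin{proof}
\emph{The linear problem.} Given $R\in\Omega$ and $\rho\in C([0,1],\R^{2N})$ with $\|\rho\|_\infty=\max_{i,s}|\rho_i(s)|\le2$, set
\[
a_i(s)=\frac1{2h}\exp\Bigl(2\epsilon_i\int_s^1\rho_i\Bigr).
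\]
For any potentials $u$, start \eqref{eq:collar} at the polygon \eqref{eq:polygon}. Apply Lemmas \ref{lem:tile} and \ref{lem:collar} to the two payoffs $|x|^2/2$ and $-|y|^2/2$. Both give $\cA(1)\ge0$, that is,
\[
\sum_{i\text{ even}}|x_i(1)|^2\le\sum_{i\text{ odd}}|x_i(1)|^2,\qquad
\sum_{i\text{ odd}}|y_i(1)|^2\le\sum_{i\text{ even}}|y_i(1)|^2 .
\]
So the coordinates to be prescribed bound the whole polygon at $s=1$. By Gronwall's inequality they bound $z_i(s)$ and $z_i'(s)$ for all $s$, and by \eqref{eq:polygon} they bound $u$ and $\Lambda u$. These bounds are uniform in $R$ and $\rho$.

In particular, the linear map from $u$ to those coordinates is injective. Both spaces have dimension $N(m+n)$. Hence exactly one $u$ produces the prescribed values, and it depends continuously on $(R,\rho)$.

This solution defines two continuous maps. The first is $\hat r(R,\rho)=(r_i(\cdot))_i$. Its values have norm at most $1$ and are equicontinuous, so it is a compact map. The second is the linear form
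\[
\xi(R,\rho):\ \dot\Lambda\mapsto\sum_{k,l}\dot\Lambda_{kl}\,\bar u_k\cdot u_l .
\]
Since $\dot\Lambda=-R^{-1}\dot RR^{-1}$, this form equals $-\sum\dot R_{kl}\,\bar v_k\cdot v_l$, where $v=u+\Lambda u$. Regarded as a tangent vector to $\mathcal E$, with the Frobenius inner product, $\xi$ is therefore uniformly bounded.

\emph{The degree argument.} For each $\mu>0$ we solve
\begin{equation}\label{eq:fixed}
\xi(R,\rho)=-\mu\nabla\log B(R),\qquad \rho=\hat r(R,\rho).
\end{equation}
Near each zero of the polynomial $B$, the {\L}ojasiewicz inequality gives $|\nabla B|\ge c|B|^\theta$ with $c>0$ and $\theta<1$. As $\partial\Omega$ is compact, $|\nabla\log B|\to\infty$ when $B\to0$ in $\Omega$. Choose a small $\beta>0$ such that $\mu|\nabla\log B|>\sup|\xi|$ at all points of $\Omega$ where $B\le\beta$.

The set $\Omega_\beta=\{R\in\Omega:B\ge\beta\}$ is a compact manifold with boundary. The flow of $\nabla B/|\nabla B|^2$ deformation retracts $\Omega$ onto it, so its Euler characteristic is $1$. The field $-\nabla\log B$ points outward on its boundary, and thus has degree $1$ by the Poincar\'e-Hopf theorem \cite{milnor}. For $0\le\tau\le1$ consider the map
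\[
(R,\rho)\mapsto\bigl(-\mu\nabla\log B-\tau\xi,\ \rho-\tau\hat r\bigr)
\]
on $\Omega_\beta\times\{\|\rho\|_\infty\le2\}$. It is a compact perturbation of the identity and has no zeros on the boundary. Its Leray-Schauder degree is $1$ at $\tau=0$, and so also at $\tau=1$ by homotopy invariance \cite{deimling}. Hence \eqref{eq:fixed} has a solution.

\emph{Consequences.} For scalar potentials, $u^T\Lambda u$ is the minimum of $\sum c_ew_e^2$ over the interior potentials, so its derivative in $c_e$ is $w_e^2$. Summing over coordinates with signs shows that $\xi$ takes the value $Q(w_e)$ on $\partial\Lambda/\partial c_e$. On the two directions \eqref{eq:directions} it takes the values $Q(d_{2k+1}(0))$ and $-Q(d_{2k}(0))$. So \eqref{eq:fixed} and Lemma \ref{lem:barrier} give
\[
c_e|Q(w_e)|\le\mu\nu,\qquad \epsilon_iQ(d_i(0))\ge-2\mu\nu .
\]
By Lemma \ref{lem:tile} and \eqref{eq:key}, $\cA(0)\ge-|E|\mu\nu$. Since $|\rho_i|=|r_i|\le1$, we have $a_i(0)\le4/h$, and so $\cP(0)\ge-8N\mu\nu/h$. Choose $\mu$ small enough that $\cA(0)+\cP(0)\ge-h$. Finally $a_i'=-2\epsilon_ir_ia_i$, so Lemma \ref{lem:collar} and \eqref{eq:key} give
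\[
(\cA+\cP)'\ge\delta\sum_ia_i|d_i|^2 .
\]
Integration yields \eqref{eq:lower}.
\end{proof}

Now fix a $C^2$ curve $z(t)=(x(t),y(t))$ of period $T$. Put $h=T/(2N)$ and $t_i=ih$. Apply Lemma \ref{lem:exist} with $x_i(1)=x(t_i)$ for odd $i$ and $y_i(1)=y(t_i)$ for even $i$. We will let $N\to\infty$, and implied constants will not depend on $N$. Write
\[
z_i(1)=z(t_i)+\eta_i,\qquad g_i=z(t_{i+1})-z(t_i),\qquad q_i=\eta_{i+1}-\eta_i ,
\]
so that $d_i(1)=g_i+q_i$. The deviation $\eta_i$ has only an $x$ part for even $i$, and only a $y$ part for odd $i$. Thus
\begin{equation}\label{eq:eta}
\bar\eta_i=\epsilon_i\eta_i,\qquad \eta_i\cdot\eta_{i+1}=0 .
\end{equation}
For sequences write $|\eta|^2=\sum|\eta_i|^2$. Then $|q|^2=2|\eta|^2$ and $|g|^2=O(h)$. For a $C^1$ function $\phi$ of period $T$ with values in $\R^{m+n}$, write $\phi_i=\phi(t_i)$ and $[\phi]=\|\phi\|+\|\dot\phi\|$. The last lemma controls the outer polygon by $\cD$.

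\begin{lemma}\label{lem:trace}
For each fixed $K>0$ and each fixed $\phi$, as $N\to\infty$,
\begin{gather}
|\eta|^2\le8\cD/K+O(h),\label{eq:trace}\\
\Bigl|\sum_i(\pm1)^i\phi_i\cdot d_i(1)\Bigr|\le4\bigl([\phi]+o(1)\bigr)\sqrt{\cD}.\label{eq:test}
\end{gather}
\end{lemma}
\begin{proof}
Define $(Hd)_i=\epsilon_i(\bar d_{i+1}-\bar d_{i-1})$. The operator $H$ is symmetric, with norm at most $2$. By \eqref{eq:eta},
\[
\langle q,Hq\rangle=2\sum_i\epsilon_iq_i\cdot\bar q_{i+1}
=2\sum_i\bigl(|\eta_{i+1}|^2-\eta_i\cdot\eta_{i+2}\bigr)\ge0 .
\]
So the convex function $\sigma\mapsto|\exp(\sigma H)q|^2$ has nonnegative slope at $0$, and is at least $|q|^2$ for $\sigma\ge0$.

In the variable $\sigma=(1-s)/(2h)$, equation \eqref{eq:sides} reads $\partial_\sigma d=H\bigl((2ha_id_i)_i\bigr)$, with $d=g+q$ at $\sigma=0$. For $0\le\sigma\le K$ we have $2ha_i=1+O(h)$. Gronwall's inequality gives
\[
|d-\exp(\sigma H)q|=O(h|q|+|g|)
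\]
on this interval. For small $h$ it follows that $|d|\ge|q|/2-O(\sqrt h)$, and hence $|q|^2\le8|d|^2+O(h)$. Also $\cD\ge\frac12\int_0^K|d|^2d\sigma$. Integrating over $\sigma$ proves \eqref{eq:trace}.

For \eqref{eq:test}, let $\Psi(s)=\sum(\pm1)^i\phi_i\cdot d_i(s)$. Summation by parts in \eqref{eq:sides} gives
\[
|\Psi'|\le\sum_ia_i|d_i|\,|\phi_{i+1}-\phi_{i-1}| .
\]
Since $1/8\le2ha_i\le8$ on $[0,1]$,
\[
\sum_i|\phi_i|^2/a_i\le16\|\phi\|^2+o(1),\qquad
\sum_ia_i|\phi_{i+1}-\phi_{i-1}|^2\le16\|\dot\phi\|^2 .
\]
Now use $|\Psi(1)|\le\int_0^1(|\Psi|+|\Psi'|)\,ds$ and the Cauchy-Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loop}]
We bound the left side of \eqref{eq:lower} from above. Note that $h\sum|\eta_i|=O(\sqrt h\,|\eta|)$.

The alternating sum of a sequence of period $2N$ is $-\frac14$ times the alternating sum of its second differences. Hence $\sum\epsilon_iS(z(t_i))=O(h)$. Taylor's theorem and \eqref{eq:eta} give
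\[
\cA(1)\le-\sum_iF(z(t_i))\cdot\eta_i+\tfrac12|\eta|^2+O(h).
\]
Next, $\sum\epsilon_iQ(q_i)=0$ by \eqref{eq:eta}. Pairing consecutive terms gives $\sum\epsilon_iQ(g_i)=O(h^2)$. Therefore
\begin{align*}
\cP(1)=\frac1{4h}\sum_i\epsilon_iQ(g_i+q_i)
&=-\sum_i\frac{g_{i-1}+g_i}{2h}\cdot\eta_i+O(h)\\
&=-\sum_i\dot z(t_i)\cdot\eta_i+O\bigl(h+\sqrt h\,|\eta|\bigr).
\end{align*}
The two linear terms add up to $-\sum\psi_i\cdot\eta_i$. Pairing consecutive terms also gives $\sum\epsilon_i\bar\psi_i\cdot g_i=O(h)$, so
\[
\sum_i\epsilon_i\bar\psi_i\cdot d_i(1)=-2\sum_i\psi_i\cdot\eta_i+O\bigl(h+\sqrt h\,|\eta|\bigr).
\]
Insert these estimates in \eqref{eq:lower} and apply \eqref{eq:test} with $\phi=\bar\psi$. The terms $O(\sqrt h\,|\eta|)$ are together at most $\frac12|\eta|^2+O(h)$, so
\[
\delta\cD\le2\bigl([\psi]+o(1)\bigr)\sqrt{\cD}+|\eta|^2+O(h).
\]
By \eqref{eq:trace} with $K=16/\delta$, we have $|\eta|^2\le\delta\cD/2+O(h)$. Consequently
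\[
\limsup_{N\to\infty}\sqrt{\cD}\le4[\psi]/\delta,
\]
and $|\eta|$ stays bounded.

Finally apply \eqref{eq:test} with $\phi=\dot z$ and the plus sign. The sum $\sum\phi_i\cdot g_i$ tends to $\|\dot z\|^2$, while $\sum\phi_i\cdot q_i=\sum(\phi_{i-1}-\phi_i)\cdot\eta_i$ tends to zero. So
\[
\|\dot z\|^2\le\frac{16}{\delta}[\dot z]\,[\psi]\le\frac{16}{\delta}\bigl(2\|\dot z\|+[\psi]\bigr)[\psi],
\]
where the last step uses $\ddot z=\dot\psi-DF\,\dot z$. As $\delta\le1$, this quadratic inequality implies $\|\dot z\|\le33[\psi]/\delta$. Undoing the rescaling gives the theorem.
\end{proof}

\section{Proving boundedness of trajectories}
\begin{proof}[Proof of Theorem \ref{thm:bounded}]
In the first case, suppose the inequalities hold for $|z|>\ell$. By \eqref{eq:energy}, Seung's energy $L$ does not increase there. It is bounded on $|z|\le\ell$, so it is bounded above along any trajectory. For $|x|>\ell$, strong concavity in $y$ gives
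\[
|r_0|U(x)\le|r_0|S+\tfrac12|S_y|^2\le L .
\]
Hence $x(t)$ is bounded. For bounded $x$, integrating $S_{yy}$ along the segment from $(x,0)$ to $(x,y)$ gives $y\cdot\dot y\le C|y|+r_0|y|^2$. So $y(t)$ is bounded too.

The second case is a continuation argument, in which the lower bound on the speed at infinity plays the same role as in Olech's work \cite{olech}. Choose $\tau_1\ge1$ with $\tau_1^2\lambda_{sup}(S_{yy})\le-M$, and put $S^\tau(x,y)=S(x,\tau y)$ for $1\le\tau\le\tau_1$. These payoffs have the same $U$ and are regular with common constants. There are $c,\ell>0$ such that $|\nabla S^\tau|\ge c$ outside the open ball $\mathcal O=\{|z|<\ell\}$, for all $\tau$. Call $\tau$ \emph{good} if all trajectories of $S^\tau$ are bounded. By the first case with $r_0=-M$, the value $\tau_1$ is good.

By Theorem \ref{thm:conv}, a bounded trajectory eventually stays in $\mathcal O$. So \eqref{eq:action} bounds $\int_0^\infty|\dot z|^2dt$, uniformly in $\tau$ and locally uniformly in $z(0)$. Outside $\mathcal O$ we have $|\dot z|\le|\dot z|^2/c$. The length travelled there, and hence $\sup_t|z(t)|$, is bounded with the same uniformity. By continuous dependence, the pairs $(\tau,z(0))$ with bounded trajectory form a closed set. In particular the good values of $\tau$ form a closed set.

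Let $\tau_0$ be good. Each of its trajectories starting in $\overline{\mathcal O}$ lies in $\mathcal O$ at some time $t\ge1$. By compactness there is a $t^*$ such that the same holds, with $1\le t\le t^*$, for all $\tau$ near $\tau_0$. Repeating these returns shows that, for such $\tau$, a trajectory is bounded exactly when it meets $\mathcal O$. The initial points with this property form a nonempty open set. We have seen that the set is also closed, so it is the whole space. Thus the good values form an open set as well, and $\tau=1$ is good.
\end{proof}

\section{Discussion}
Relative convexity need only be checked at one point at a time. For gradient descent-ascent, Bendixson's criterion therefore extends to all dimensions in the following form: it is enough that the flow contract area on the planes spanned by one descent direction and one ascent direction. Areas within either player's own space may grow.

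Unequal speeds are also covered. The system $\dot x=-S_x$, $\dot y=\tau S_y$ with $\tau>0$ is equivalent to \eqref{eq:gda} for the payoff $S(x,\sqrt\tau\,y)$. The condition becomes $\tau\lambda_{max}(S_{yy}(z))<\lambda_{min}(S_{xx}(z))$ for every $z$.

Two questions remain. We have not shown that Seung's boundedness theorem survives with \eqref{eq:local} in place of \eqref{eq:global} and no other change, since the second case of Theorem \ref{thm:bounded} adds conditions at infinity. Also, the degree argument supplies no formula for a global Lyapunov function. Such a formula would be useful in treating constraints and noise.

\end{document}
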